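\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\counterwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{Exact Error Exponents for Weak-Light Correlation Sensing Against Emitters with a Shared Classical Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\"otzel and Munar-Vallespir computed the error exponent for testing whether $K$ detectors, each receiving $E$ photons per sample, see one thermal source or $K$ independent ones. We ask what remains of this exponent when $K$ separate emitters try to pass for one source, using a shared classical key of $R$ nats per sample. The receiver knows their strategy but not the key. We show that the optimal exponent equals the original one at the reduced energy $s$ given by $g(Ks)=\max\{g(KE)-R,0\}$, where $g$ is the Gordon function. This holds for arbitrary emitted states if $K(K-2)E\le1$, which covers weak light for every $K$ and all energies for $K=2$. It holds for all $K$ and $E$ if the emitters are memoryless given the key. In contrast, every measurement that is fixed before the emitters choose their strategy has exponent zero once $R>\ln(1+KE)$. The main tool is a sharp multimode inequality between a Schatten quasi-norm of an operator and a Lebesgue quasi-norm of its Husimi function.
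\end{abstract}

\section{Introduction}
Correlations between received signals are usually taken as evidence of a common source. In the optical model of \cite{NM}, a thermal source that illuminates $K$ detectors produces the state
\begin{align}
\rho_E^{(K)}=\frac1E\int e^{-|\alpha|^2/E}\proj{\alpha}^{\otimes K}d\alpha,
\end{align}
while independent sources produce the product $\rho_E^{\otimes K}$ of its thermal marginals. Throughout, $d\alpha$ is the Lebesgue measure on $\mathbb C^n$ divided by $\pi^n$, and logarithms are natural. With $g(x)=(1+x)\ln(1+x)-x\ln x$, the Stein exponent of this test is
\begin{align}
\Delta(E):=D(\rho_E^{(K)}\|\rho_E^{\otimes K})=Kg(E)-g(KE).
\end{align}
For weak light it is close to $KE\ln K$, whereas heterodyne and homodyne detection reach only $\mathcal O(E^2)$ \cite{NM}.

Two motivations given in \cite{NM} are physical layer security and Kruskal tensors, that is, sums of product terms. Together they suggest a question. The state $\rho_E^{(K)}$ is itself a mixture of product states, so separate emitters with enough shared randomness can forge it. A key with $M$ values limits them to a Kruskal tensor with $M$ terms. How well can the receiver tell the best such forgery from the true source?

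The key rate needed for an asymptotically perfect forgery is Wyner's common information \cite{Wyner}. Its theory was extended to finite-dimensional separable states in \cite{Hayashi,GHC}. For smaller rates and classical sources, there is an exponential strong converse \cite{YuTan}, and the relaxed common information of Gaussian pairs is known \cite{SulaGastpar}. We know of no exact Stein exponent at positive rates below the common information for a state with nonclassical correlations. We determine it for $\rho_E^{(K)}$ when the light is weak or $K=2$.

The difficulty is that the emitters may send non-Gaussian states that are entangled across time, and that the states belonging to different keys need not commute. The recently proved entropy photon-number inequality \cite{EPnI} controls decompositions of the true state into ensembles. A quantum forgery does not come with such a decomposition, and we need a R\'enyi-type inequality instead. The closest work is De Palma's \cite{DePalma}. He proved that thermal states minimize the Wehrl entropy at fixed von Neumann entropy. He also found the $p\to q$ norms of the Husimi map for $p,q\ge1$ in one mode, and in several modes for $p\in\{1,q\}$. We prove a reverse inequality for indices below one, valid in any number of modes when the Schatten index is at least $1/2$.

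\section{Problem Statement}
Fix $K\ge2$, $E>0$ and $\epsilon\in(0,1)$. Over $n$ samples, the true source produces $\rho:=(\rho_E^{(K)})^{\otimes n}$. A \emph{forgery of rate $R\ge0$} is a state
\begin{align}\label{eq:forgery}
\sigma=\sum_{x=1}^{M}w_x\,\tau_{x,1}\otimes\cdots\otimes\tau_{x,K},\qquad M=\lfloor e^{nR}\rfloor .
\end{align}
Here $w$ is a probability vector and $\tau_{x,i}$ is any state of the $n$ modes arriving at detector $i$. There is no energy constraint. The forgery is \emph{memoryless} if every $\tau_{x,i}$ is a product over the $n$ samples. The exponent of interest is
\begin{align}\label{eq:exponent}
D_Q(R):=\lim_{n\to\infty}-\frac1n\ln\sup_\sigma\beta_\epsilon(\sigma),\qquad
\beta_\epsilon(\sigma):=\inf\{\tr T\sigma:\ 0\le T\le I,\ \tr T\rho\ge1-\epsilon\},
\end{align}
with the supremum over forgeries of rate $R$. Lower bounds on an exponent refer to the limit inferior and upper bounds to the limit superior.

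The test may depend on $\sigma$, which means that the strategy is public and the key is secret. Some such dependence is necessary. Since $\rho$ is a mixture of product states, every fixed test with $\tr T\rho\ge1-\epsilon$ accepts one of them with probability at least $1-\epsilon$.

The receivers compared in \cite{NM} apply a \emph{fixed measurement} and then process its outcome. For such a receiver we let only the processing depend on $\sigma$. We write $D_{\rm Ht}(R)$ for the resulting exponent when every mode is heterodyned, and $D_{\rm PH}(R)$ for the Hadamard interferometer with On-Off detection.

We use the following notation. The Husimi function of an operator $B\ge0$ on $n$ modes is $Q_B(\alpha)=\langle\alpha|B|\alpha\rangle$. For $r>0$ we set $\|B\|_r=(\tr B^r)^{1/r}$ and $\|f\|_r=(\int |f|^rd\alpha)^{1/r}$. The Gaussian density of variance $v$ on $\mathbb C^n$ is $\mu_v(\alpha)=v^{-n}e^{-|\alpha|^2/v}$. The isometry $V$ from $n$ to $nK$ modes splits light evenly:
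\begin{align}
V|\sqrt K\alpha\rangle=|\alpha\rangle^{\otimes K},\qquad \rho=V\rho_{KE}^{\otimes n}V^\dagger .
\end{align}
Applying $V^\dagger$ amounts to passing the interferometer, finding vacuum in the $K-1$ dark ports, and keeping the bright port.

\section{Results}
The key acts on the optimal exponent as a reduction of the energy.

\begin{theorem}\label{thm:main}
Define $s\in[0,E]$ by $g(Ks)=\max\{g(KE)-R,0\}$. If $K(K-2)s\le1$, then
\begin{align}\label{eq:main}
D_Q(R)=\Delta(s)=Kg(s)-g(Ks).
\end{align}
If the supremum in \eqref{eq:exponent} is restricted to memoryless forgeries, then \eqref{eq:main} holds for all $K$, $E$ and $R$. For general forgeries with $K\ge3$ and $s>s_*:=1/(K(K-2))$,
\begin{align}\label{eq:rest}
\Delta(s_*)+g(Ks)-g(Ks_*)\le D_Q(R)\le\Delta(s).
\end{align}
\end{theorem}

Thus the whole curve is determined when $K(K-2)E\le1$. In every case, the exponent is positive exactly when $R<g(KE)$. The lower bounds rest on the next inequality. For $s>0$ put
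\begin{align}\label{eq:p}
p=p(s):=\frac{g'(s)}{g'(Ks)}=\frac{\ln(1+1/s)}{\ln(1+1/(Ks))}>1,\qquad
\Lambda=\Lambda(s):=\frac{(1+Ks)^p}{(1+s)^K}.
\end{align}
The condition $p\le2$ says that $1+1/s\le(1+1/(Ks))^2$, which is the same as $K(K-2)s\le1$.

\begin{theorem}\label{thm:norm}
Let $s>0$ and let $\tau_1,\dots,\tau_K$ be states on $n$ modes. Assume that $K(K-2)s\le1$, or that each $\tau_i$ is a product of one-mode states. Then
\begin{align}\label{eq:norm}
\|V^\dagger(\tau_1\otimes\cdots\otimes\tau_K)V\|_{1/p}\le\Lambda^n,
\end{align}
with equality when every $\tau_i$ equals $\rho_s^{\otimes n}$.
\end{theorem}

Fixed measurements are defeated by a shorter key.

\begin{theorem}\label{thm:fixed}
The following statements hold for all $K\ge2$ and $E>0$.
\begin{enumerate}
\item[(a)] Define $v\in[0,E]$ by $\ln(1+Kv)=\max\{\ln(1+KE)-R,0\}$. Then $D_{\rm Ht}(R)=\ln\frac{(1+v)^K}{1+Kv}$.
\item[(b)] Let $R>\ln(1+KE)$. For every sequence of POVMs on the $nK$ modes, with standard Borel outcome spaces, there are memoryless forgeries of rate $R$ whose outcome distributions approach those of $\rho$ in total variation. Hence every fixed measurement has exponent zero.
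\item[(c)] $D_{\rm PH}(R)=0$ for all $R\ge0$.
\end{enumerate}
\end{theorem}

Part (a) is a classical statement, included for comparison. For $K=2$ its curve agrees with the relaxed common information in \cite{SulaGastpar}. Part (b) reflects the known gap between the accessible information and the Holevo information of Gaussian coherent-state ensembles \cite{Enigma,Holevo}.

For $\ln(1+KE)<R<g(KE)$, the optimal receiver therefore has a positive exponent while every fixed measurement has exponent zero. The ratio of the two thresholds grows like $\ln(1/E)$ as $E\to0$. If $K$ is fixed and $R/g(KE)\to\lambda<1$ in this limit, then $g(x)\sim x\ln(1/x)$ gives $s/E\to1-\lambda$, and so
\begin{align}
D_Q(R)=(1-\lambda+o(1))\,KE\ln K .
\end{align}
A key of just over one nat per received photon thus defeats any fixed measurement, and yet leaves the optimal exponent unchanged to leading order. For $K=2$, $E=10^{-3}$ and $R=2E$, the optimal receiver keeps about $84\%$ of its exponent.

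\section{Proofs and calculations}
We treat heterodyne detection in Subsection \ref{sec:het}, other fixed measurements in Subsections \ref{sec:fixed} and \ref{sec:onoff}, and the optimal receiver in Subsection \ref{sec:quantum}. The two lemmas behind Theorem \ref{thm:norm} are proved in Subsection \ref{sec:lemmas}.

One forgery gives the upper bounds in both Theorem \ref{thm:main} and Theorem \ref{thm:fixed}(a). For $0<a\le E$, draw $\gamma_1,\dots,\gamma_M$ independently from $\mu_{E-a}$, with $\gamma_x=0$ if $a=E$. Let $W_x$ displace the modes of every detector by $\gamma_x$, and put
\begin{align}\label{eq:attack}
\sigma_a=\frac1M\sum_xW_x\,\rho_a^{\otimes nK}\,W_x^\dagger,\qquad
\bar\rho_a=\frac1M\sum_xW_x\,(\rho_a^{(K)})^{\otimes n}\,W_x^\dagger .
\end{align}
Then $\sigma_a$ is a memoryless forgery and $\mathbb E\bar\rho_a=\rho$. We will use the following immediate implication, for operators and also for outcome distributions:
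\begin{align}\label{eq:dominate}
0\le\tilde\rho\le e^{n\theta}\sigma\ \text{ and }\ \|\tilde\rho-\rho\|_1\to0
\quad\Longrightarrow\quad \beta_\epsilon(\sigma)\ge(1-\epsilon-o(1))e^{-n\theta}.
\end{align}

\subsection{Fixed Measurements: Heterodyne Detection}\label{sec:het}
Write $\delta_{\rm Ht}(a)=K\ln(1+a)-\ln(1+Ka)$. This is the relative entropy between the heterodyne distributions of $\rho_a^{(K)}$ and $\rho_a^{\otimes K}$ \cite{NM}.

For the upper bound, take $a\in(v,E]$, or $a=E$ if $R=0$. In the first case $R$ exceeds $\ln\frac{1+KE}{1+Ka}$, the mutual information per sample between the displacement and the outcome. By classical soft covering \cite{Cuff}, for suitable $\gamma_x$ the outcome distribution of $\bar\rho_a$ approaches that of $\rho$. In the second case $\bar\rho_a=\rho$. From each of the $M$ terms of this distribution, discard the outcomes whose likelihood ratio against the corresponding term of $\sigma_a$ exceeds $e^{n(\delta_{\rm Ht}(a)+\eta)}$, where $\eta>0$. The discarded mass vanishes by the law of large numbers. Now \eqref{eq:dominate} applies, and letting $\eta\to0$ and $a\to v$ gives $D_{\rm Ht}(R)\le\delta_{\rm Ht}(v)$.

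For the lower bound we may assume $v>0$. Put $u=1+Kv$, $r=u/(1+v)\in(1,K)$ and $b=u/(Kv)$. For an outcome $y=(y_1,\dots,y_K)\in\mathbb C^{nK}$ with mean $\bar y$, let $\ell(y)=\sum_i|y_i-\bar y|^2$. We claim that all probability densities $f_1,\dots,f_K$ on $\mathbb C^n$ satisfy
\begin{align}\label{eq:young}
\int e^{-\ell(y)/b}\prod_if_i(y_i)^{1/r}dy\le\bigl(u(1+v)^{-K/r}\bigr)^n .
\end{align}
The left side is a constant multiple of $\int\prod_i(f_i^{1/r}*\mu_b)\,d\alpha$, which is at most $\prod_i\|f_i^{1/r}*\mu_b\|_K$. The sharp Young inequality \cite{Beckner} states that, for $1/r+1/\tilde r=1+1/K$, the ratio $\|\phi*\chi\|_K/(\|\phi\|_r\|\chi\|_{\tilde r})$ is maximized by Gaussians whose variances have the ratio $(1-1/r):(1-1/\tilde r)$. Here that ratio is $u:b$. Both estimates are therefore tight at $f_i=\mu_{1+v}$, for which $f_i^{1/r}\propto\mu_u$. Evaluating there, with $1/u+1/b=1$, gives \eqref{eq:young}.

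Let $f_\rho$ and $f_\sigma$ be the outcome densities, and accept when $f_\sigma\le e^{-n\theta}f_\rho$. The type two error is at most $e^{-n\theta}$. Under $\rho$, the set $\mathcal T$ on which $f_\rho\le e^{-n(K+\ln(1+KE)-\eta)}$ and $\ell\le n(K-1+\eta)$ has probability tending to one. The probability of rejecting inside $\mathcal T$ is at most
\begin{align}
\int_{\mathcal T}f_\rho^{1-1/r}(e^{n\theta}f_\sigma)^{1/r}dy
&\le e^{n\theta/r}\left(\frac{Me^{-nK}}{(1+KE)^n}\right)^{1-1/r}e^{n(K-1)/b+\mathcal O(n\eta)}\bigl(u(1+v)^{-K/r}\bigr)^n\nonumber\\
&\le e^{n(\theta-\delta_{\rm Ht}(v))/r+\mathcal O(n\eta)}.
\end{align}
The first step uses the subadditivity of $z\mapsto z^{1/r}$, the bound $\sum_xw_x^{1/r}\le M^{1-1/r}$, and \eqref{eq:young}. The second uses $K(1-1/r)=(K-1)/b$ and $e^R=(1+KE)/u$. Every $\theta<\delta_{\rm Ht}(v)$ is thus achievable, which proves Theorem \ref{thm:fixed}(a).

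\subsection{Fixed Measurements: The General Case}\label{sec:fixed}
Consider first a finite POVM $\{\Pi_y\}$, and put $F_y=V^\dagger\Pi_yV$. Draw $\alpha_1,\dots,\alpha_M$ independently from $\mu_{KE}$ and use the memoryless forgery $\sigma=\frac1M\sum_xV\proj{\alpha_x}V^\dagger$. Then $\tr\Pi_y\sigma$ is the average of the independent variables $Q_{F_y}(\alpha_x)$, whose mean is $\tr\Pi_y\rho$. For $1<q\le2$, independent centered variables satisfy $\mathbb E|\sum Z_x|^q\le2\sum\mathbb E|Z_x|^q$ \cite{BahrEsseen}. Hence
\begin{align}
\mathbb E\sum_y|\tr\Pi_y(\sigma-\rho)|\le4M^{1/q-1}\sum_y\bigl(\mathbb E\,Q_{F_y}(\alpha_1)^q\bigr)^{1/q}.
\end{align}
Let $z=qKE/(1+qKE)$ and $G_y=z^{\hat n/2}F_yz^{\hat n/2}$, where $\hat n$ is the total photon number. Then $Q_{G_y}(\alpha)=e^{-(1-z)|\alpha|^2}Q_{F_y}(\sqrt z\alpha)$. Lieb's inequality $\int Q_G^q\,d\alpha\le q^{-n}(\tr G)^q$ for $G\ge0$ \cite{Lieb,Carlen} yields
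\begin{align}
\mathbb E\,Q_{F_y}(\alpha_1)^q=\left(\frac z{KE}\right)^n\int Q_{G_y}^q\,d\alpha\le(1+qKE)^{-n}(\tr G_y)^q .
\end{align}
Since $\sum_y\tr G_y=\tr z^{\hat n}=(1+qKE)^n$, we obtain
\begin{align}
\mathbb E\sum_y|\tr\Pi_y(\sigma-\rho)|\le4\left(\frac{(1+qKE)^n}{M}\right)^{1-1/q}.
\end{align}
This bound does not depend on the POVM. It extends to standard Borel outcomes by monotone convergence along increasing finite partitions that generate the Borel sets. If $R>\ln(1+KE)$, it tends to zero for $q$ close to one. This proves Theorem \ref{thm:fixed}(b).

\subsection{Quantum Approach}\label{sec:quantum}
\paragraph{Proof of Theorem \ref{thm:norm}}
Let $A=V^\dagger(\bigotimes_i\tau_i)V$. The definition of $V$ gives $Q_A(\sqrt K\alpha)=\prod_iQ_{\tau_i}(\alpha)$. By the inequality of arithmetic and geometric means,
\begin{align}\label{eq:amgm}
\int Q_A^{1/K}d\alpha=K^n\int\prod_iQ_{\tau_i}^{1/K}d\alpha\le K^n .
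\end{align}
This remains true for subnormalized $\tau_i$. If the $\tau_i$ are supported on bounded photon numbers, so is $A$. Lemmas \ref{lem:one} and \ref{lem:many} below then turn \eqref{eq:amgm} into \eqref{eq:norm}, provided that $n=1$ or $p\le2$.

For general $\tau_i$, compress each one to photon numbers at most $L$ and let $L\to\infty$. The corresponding operators converge to $A$ in trace norm. Their ordered eigenvalues therefore converge, and Fatou's lemma gives \eqref{eq:norm}. If each $\tau_i$ is a product, then $A$ is a product and the case $n=1$ suffices. Finally,
\begin{align}\label{eq:thermalnorm}
V^\dagger\rho_s^{\otimes K}V=(1+s)^{1-K}\rho_s,\qquad \rho_s^{1/p}\propto\rho_{Ks},\qquad \|\rho_s\|_{1/p}=\frac{(1+Ks)^p}{1+s},
\end{align}
which gives the case of equality.

\paragraph{Lower bounds in Theorem \ref{thm:main}}
We may assume $s>0$. Take any $a>0$ for which Theorem \ref{thm:norm} applies, with $a$ in place of $s$, to all forgeries under consideration. Write $p=p(a)$ and $\Lambda=\Lambda(a)$. For a forgery \eqref{eq:forgery}, let $A=V^\dagger\sigma V$. The inequality $\tr(X+Y)^{1/p}\le\tr X^{1/p}+\tr Y^{1/p}$ for $X,Y\ge0$ \cite{McCarthy} gives
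\begin{align}
\|A\|_{1/p}\le\Bigl(\sum_xw_x^{1/p}\Bigr)^p\Lambda^n\le M^{p-1}\Lambda^n .
\end{align}
Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $A$. For small $\eta>0$, let $P$ project onto the first $k=\lfloor e^{n(g(KE)-\eta)}\rfloor$ eigenvectors. We use the test
\begin{align}
T=V(I-P)V^\dagger .
\end{align}
It accepts if the dark ports are empty and the bright port is found outside the $k$ directions that the forgery favors most.

The type one error is $\tr P\rho_{KE}^{\otimes n}$. The eigenvalues of $\rho_{KE}^{\otimes n}$ above $e^{-n(g(KE)-\eta/2)}$ have vanishing total weight, and the others contribute at most $e^{-n\eta/2}$. This error therefore tends to zero uniformly in $\sigma$. Since $\lambda_k\le k^{-p}\|A\|_{1/p}$, the type two error satisfies
\begin{align}\label{eq:tail}
\tr T\sigma=\sum_{j>k}\lambda_j\le\lambda_k^{1-1/p}\tr A^{1/p}\le k^{1-p}\|A\|_{1/p}\le(M/k)^{p-1}\Lambda^n .
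\end{align}
From $g(x)=\ln(1+x)+xg'(x)$ and $pg'(Ka)=g'(a)$ we get
\begin{align}\label{eq:identity}
(p-1)g(Ka)-\ln\Lambda=\Delta(a).
\end{align}
Letting $\eta\to0$ in \eqref{eq:tail} and using $g(KE)-R=g(Ks)$, we conclude that
\begin{align}
D_Q(R)\ge\Delta(a)+(p(a)-1)\bigl(g(Ks)-g(Ka)\bigr).
\end{align}
If $K(K-2)s\le1$, or if the forgeries are memoryless, choose $a=s$. Otherwise choose $a=s_*$, for which $p=2$. These are the lower bounds in \eqref{eq:main} and \eqref{eq:rest}.

\paragraph{Upper bounds in Theorem \ref{thm:main}}
Use \eqref{eq:attack} with $a\in(s,E]$, or with $a=E$ if $R=0$. We first show that $\|\bar\rho_a-\rho\|_1\to0$ for suitable $\gamma_x$. This is trivial for $a=E$. Otherwise it is the usual quantum soft covering argument, which we spell out because the dimension is infinite.

We have $\bar\rho_a=V(\frac1M\sum_x\xi_x)V^\dagger$, where $\xi_x$ is $\rho_{Ka}^{\otimes n}$ displaced by $\sqrt K\gamma_x$, and $\mathbb E\xi_x=\rho_{KE}^{\otimes n}$. Let $\Pi$ be the spectral projector of $\rho_{KE}^{\otimes n}$ for eigenvalues at least $e^{-n(g(KE)+\eta)}$. Let $\xi_x'$ be $\xi_x$ with its eigenvalues above $e^{-n(g(Ka)-\eta)}$ removed, and put $X_x=\Pi\xi_x'\Pi$. The law of large numbers and the gentle measurement lemma give $\mathbb E\|\xi_x-X_x\|_1\to0$. By the Cauchy--Schwarz inequality and independence,
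\begin{align}
\mathbb E\Bigl\|\frac1M\sum_xX_x-\mathbb EX_1\Bigr\|_1
\le\sqrt{\frac{\tr\Pi\cdot\mathbb E\tr X_1^2}{M}}
\le\sqrt{\frac{e^{n(g(KE)-g(Ka)+2\eta)}}{M}} .
\end{align}
This tends to zero for small $\eta$, because $a>s$.

The state $\rho_a^{\otimes K}$ is a function of the total photon number, so it commutes with $\rho_a^{(K)}$. Apply the law of large numbers to their log-likelihood ratio in a common eigenbasis. After a part of vanishing trace is removed, $(\rho_a^{(K)})^{\otimes n}$ is bounded above by $e^{n(\Delta(a)+\eta)}\rho_a^{\otimes nK}$. Conjugating by $W_x$ and averaging over $x$ gives the hypothesis of \eqref{eq:dominate}, with $\sigma=\sigma_a$ and $\theta=\Delta(a)+\eta$. Letting $\eta\to0$ and $a\to s$ completes the proof of Theorem \ref{thm:main}.

\paragraph{Relation to minimum output entropy}
Let $K(K-2)s\le1$ and let $\xi$ be an $n$-mode state of finite energy with entropy $S(\xi)=ng(Ks)>0$. Let $\tau$ be its image under pure loss with transmissivity $1/K$, and let $A=V^\dagger\tau^{\otimes K}V$. Data processing, the Gibbs variational principle, \eqref{eq:norm} and \eqref{eq:identity} give
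\begin{align}
KS(\tau)-S(\xi)=D(V\xi V^\dagger\|\tau^{\otimes K})\ge D(\xi\|A)\ge(p-1)S(\xi)-\ln\|A\|_{1/p}\ge n\Delta(s).
\end{align}
Hence $S(\tau)\ge ng(s)$. This multimode bound is a special case of \cite{EPnI}. Theorem \ref{thm:norm} is a R\'enyi strengthening of that case, and its proof does not use \cite{EPnI}.

\subsection{Linear Optics and On-Off Detection}\label{sec:onoff}
Under $\rho$, the dark ports never click. The bright port stays off with probability $1/(1+KE)$, independently in each sample. The same distribution results if every emitter always sends the coherent state $|\alpha\rangle$ with $K|\alpha|^2=\ln(1+KE)$. This needs no key and proves Theorem \ref{thm:fixed}(c).

\subsection{Proofs of Lemmas \ref{lem:one} and \ref{lem:many}}\label{sec:lemmas}
Here $s>0$ is arbitrary, and $p$ and $\Lambda$ are as in \eqref{eq:p}. The first proof compares a state with a thermal state along a Gaussian semigroup, as in \cite{DTG}. The idea of bounding the derivative by an average of thermal values is taken from Beigi and Rahimi-Keshari \cite{BRK}.

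\begin{lemma}\label{lem:one}
Every one-mode operator $B\ge0$ supported on bounded photon numbers satisfies
\begin{align}
\|B\|_{1/p}\le\Lambda K^{-K}\|Q_B\|_{1/K}.
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: rearrangement.} Normalize $\tr B=1$. Let $B^\downarrow=\sum_kb_k\proj k$, where $b_0\ge b_1\ge\dots$ are the eigenvalues of $B$. By \cite[Theorem 5]{DePalma}, $\int f(Q_B)\,d\alpha\le\int f(Q_{B^\downarrow})\,d\alpha$ for every convex $f\in C^1([0,1])$ with $f(0)=0$. Take $f(x)=\eta^{1/K}-(x+\eta)^{1/K}$ and let $\eta\downarrow0$. Monotone convergence gives $\|Q_B\|_{1/K}\ge\|Q_{B^\downarrow}\|_{1/K}$. We may therefore assume $B=B^\downarrow$.

\emph{Step 2: amplification.} The quantum-limited amplifier with gain $e^t$ maps $B$ to $B_t=\sum_kb_k(t)\proj k$, where
\begin{align}
b_k(t)=\sum_{j\le k}b_j\binom kje^{-(j+1)t}(1-e^{-t})^{k-j}.
\end{align}
This formula gives
\begin{align}\label{eq:flow}
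\dot b_k=kb_{k-1}-(k+1)b_k,\qquad Q_{B_t}(\alpha)=e^{-t}Q_B(e^{-t/2}\alpha).
\end{align}
The differences $d_k=b_{k-1}-b_k$ obey $\dot d_k=(k-1)d_{k-1}-(k+1)d_k$, so they stay nonnegative. For $t>0$ we have $b_k(t)\ge(1-e^{-t})b_{k-1}(t)>0$. Moreover, $b_k(t)$ decays exponentially in $k$, uniformly for bounded $t$. These facts justify termwise differentiation for $t>0$ and continuity at $t=0$ in what follows.

The same flow maps $\rho_s$ to $\rho_{s_t}$, where $1+s_t=e^t(1+s)$. Put $p_t=p(s_t)$. We claim that
\begin{align}\label{eq:ratio}
t\mapsto\|B_t\|_{1/p_t}\big/\|\rho_{s_t}\|_{1/p_t}\quad\text{is nondecreasing.}
\end{align}

\emph{Step 3: the derivative.} In this step and the next, fix $t>0$ and write $s,p,b_k$ for $s_t,p_t,b_k(t)$. Let $\omega_k=b_k^{1/p}/\sum_jb_j^{1/p}$, with Shannon entropy $H(\omega)$. For $k\ge1$ put
\begin{align}
\nu_k=k(\omega_{k-1}-\omega_k),\qquad u_k=\frac{\omega_k}{\omega_{k-1}-\omega_k}.
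\end{align}
The $\nu_k$ are nonnegative and sum to one. Indices with $\nu_k=0$ contribute nothing and are omitted from sums that involve $u_k$. We have $k\omega_k=\nu_ku_k$ and $b_{k-1}/b_k=(1+1/u_k)^p$. With $c(u)=u\bigl((1+1/u)^p-1\bigr)$, equation \eqref{eq:flow} gives
\begin{align}\label{eq:derivative}
\frac d{dt}\ln\|B_t\|_{1/p_t}
=\sum_{k\ge1}k\omega_k\Bigl(\frac{b_{k-1}}{b_k}-1\Bigr)-1+\dot pH(\omega)
=\sum_k\nu_kc(u_k)-1+\dot pH(\omega).
\end{align}
Let $h$ be the binary entropy and $F_j=\sum_{k\ge j}\omega_k$. The identity $g(u)=(1+u)h(u/(1+u))$, the concavity of $h$ and the chain rule for entropy give, in this order,
\begin{align}\label{eq:entropy}
\sum_k\nu_kg(u_k)=\sum_{j\ge1}\sum_{k\ge j}\omega_{k-1}h\Bigl(\frac{\omega_k}{\omega_{k-1}}\Bigr)
\le\sum_{j\ge1}F_{j-1}h\Bigl(\frac{F_j}{F_{j-1}}\Bigr)=H(\omega).
\end{align}

\emph{Step 4: the thermal state has the smallest derivative.} Put $x=g'(u)=\ln(1+1/u)$, which decreases with $u$. Then $c'(u)=-m(x)$, where
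\begin{align}
m(x)=1+(p-1)e^{px}-pe^{(p-1)x}.
\end{align}
We have $m(0)=0$, and $m'(x)=p(p-1)e^{(p-1)x}(e^x-1)$ is positive and increasing for $x>0$. Hence $m(x)/x$ is positive and increasing.

Let $x_0=g'(Ks)$. Differentiate the relation $p\,g'(Ks)=g'(s)$ in $t$, using $\dot s=1+s$ and $g''(y)=-1/(y(1+y))$. This gives
\begin{align}
\dot p\,x_0=\frac{p(1+s)}{s(1+Ks)}-\frac1s=m(x_0),
\end{align}
where the last step uses $e^{px_0}=1+1/s$. In particular $\dot p>0$. The function $\psi=c+\dot p\,g$ now satisfies
\begin{align}
\psi'(u)=x\Bigl(\frac{m(x_0)}{x_0}-\frac{m(x)}x\Bigr),
\end{align}
so its global minimum on $(0,\infty)$ is at $u=Ks$. By \eqref{eq:entropy}, the derivative \eqref{eq:derivative} is at least $\sum_k\nu_k\psi(u_k)-1\ge\psi(Ks)-1$. For the thermal state, every $u_k$ equals $Ks$ and $H(\omega)=g(Ks)$, so its derivative is exactly $\psi(Ks)-1$. This proves \eqref{eq:ratio}.

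\emph{Step 5: infinite gain.} We return to the original meaning of $s$ and $p$. For $0<r<1$, Jensen's inequality gives $\tr B_t^r=\int\langle\alpha|B_t^r|\alpha\rangle\,d\alpha\le\int Q_{B_t}^r\,d\alpha$. By \eqref{eq:flow}, it follows that $\|B_t\|_{1/p_t}\le e^{(p_t-1)t}\|Q_B\|_{1/p_t}$. Combining this with \eqref{eq:ratio} and \eqref{eq:thermalnorm} yields
\begin{align}
\|B\|_{1/p}\le(1+Ks)^p\Bigl(\frac{e^t}{1+Ks_t}\Bigr)^{p_t}\|Q_B\|_{1/p_t}.
\end{align}
As $t\to\infty$, we have $p_t\to K$ and $e^{-t}(1+Ks_t)\to K(1+s)$. Since $Q_B$ is a polynomial times a Gaussian, $\|Q_B\|_{1/p_t}\to\|Q_B\|_{1/K}$. The lemma follows.
\end{IEEEproof}

The passage to several modes uses a partial trace inequality akin to the Minkowski-type inequalities of Carlen and Lieb \cite{CarlenLieb}. It is the only place where $p\le2$ is needed.

\begin{lemma}\label{lem:many}
If $p\le2$, every $n$-mode operator $B\ge0$ supported on bounded photon numbers satisfies
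\begin{align}
\|B\|_{1/p}\le(\Lambda K^{-K})^n\|Q_B\|_{1/K}.
\end{align}
\end{lemma}

\begin{IEEEproof}
We use induction on $n$, starting from Lemma \ref{lem:one}. Regard $B$ as an operator on a finite-dimensional space $\mathcal H_1\otimes\mathcal H_2$, where $\mathcal H_1$ is the truncated first mode and $\mathcal H_2$ comprises the other truncated modes. Put $Y=(\tr_2B^{1/p})^p$, so that $\|Y\|_{1/p}=\|B\|_{1/p}$. For $\phi\in\mathcal H_1$, let $B_\phi=\langle\phi|B|\phi\rangle$, an operator on $\mathcal H_2$. We claim that
\begin{align}\label{eq:minkowski}
\langle\phi|Y|\phi\rangle\le\|B_\phi\|_{1/p}.
\end{align}
The data processing inequality for the Petz R\'enyi divergence \cite{Petz} states that
\begin{align}
\tr\bigl[(\tr_2X)^p(\tr_2G)^{1-p}\bigr]\le\tr\bigl[X^pG^{1-p}\bigr]\qquad(X\ge0,\ G>0,\ 1<p\le2).
\end{align}
Take $X=B^{1/p}$ and $G=Z^{1/(1-p)}\otimes\zeta$, with $Z>0$ and a state $\zeta>0$. This gives $\tr YZ\le\tr B(Z\otimes\zeta^{1-p})$. Letting $Z\to\proj\phi$, we get $\langle\phi|Y|\phi\rangle\le\tr B_\phi\zeta^{1-p}$. For $\zeta\propto(B_\phi+\eta I)^{1/p}$, the right side is at most $\|B_\phi+\eta I\|_{1/p}$. Letting $\eta\to0$ proves \eqref{eq:minkowski}.

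Now let $\phi$ be the projection of the coherent state $|\alpha_1\rangle$ onto $\mathcal H_1$, and write $C=\Lambda K^{-K}$. The Husimi function of $B_\phi$ is $Q_B(\alpha_1,\cdot)$. By \eqref{eq:minkowski} and the induction hypothesis,
\begin{align}
Q_Y(\alpha_1)\le\|B_\phi\|_{1/p}\le C^{n-1}\|Q_B(\alpha_1,\cdot)\|_{1/K}.
\end{align}
Raise this to the power $1/K$ and integrate over $\alpha_1$. Lemma \ref{lem:one} applied to $Y$ then gives
\begin{align}
\|B\|_{1/p}=\|Y\|_{1/p}\le C\|Q_Y\|_{1/K}\le C^n\|Q_B\|_{1/K}.
\end{align}
\end{IEEEproof}

\section{Conclusion}
We determined how well separate emitters with a classical key and a public strategy can imitate one thermal source. For $K(K-2)E\le1$, and for memoryless emitters at all energies, displaced thermal states are an optimal forgery. The key then lowers the entropy $g(KE)$ of the source by its rate, and the exponent is that of the weaker source. A receiver that adapts its measurement to the strategy withstands key rates below $g(KE)$, while no fixed measurement withstands rates above $\ln(1+KE)$.

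For emitters with memory and $K(K-2)s>1$ we have proved only the bounds \eqref{eq:rest}. Extending Lemma \ref{lem:many} to $p>2$ would close this gap. Our optimal test measures all $n$ samples of the bright port jointly, and we do not know an efficient implementation. The exponent against emitters that share entanglement in place of a classical key is also open.

\end{document}
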